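\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[defn]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}

\title{Flat or GHZ: A Short Proof for States on Edges\\ of the Quantum Entropy Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Consider a finite-dimensional multipartite quantum state whose entropy vector generates an isolated extremal ray, or more generally an edge, of the quantum entropy cone. A theorem of Majenz says that, apart from specified exceptions, all marginals of the state have flat spectra. I give a short, self-contained proof, in which the only exceptions are the rays of GHZ states on subsets of the parties and the purifying system.

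One differentiation shows that the modular Hamiltonians of all subsystems send the purified state to multiples of the same vector. If that vector is parallel to the state, all spectra are flat. If it is not, the parties share a classical random variable, and a GHZ entropy vector splits off. The same two steps prove the classical version of the theorem. They also bypass an intermediate proposition of the original proof, to which I give a counterexample.

\section{Introduction}

\subsection{Motivation}

The entropy vectors of $n$-partite quantum states form, after taking the closure, a convex cone $\overline\Gamma_n$ \cite{Pip}. To describe this cone from the inside one has to find states on its extremal rays, so it is useful to know what such states can look like. Majenz \cite{Maj} answered this question for the rays at which the cone has a corner. Other restrictions on the boundary points that states can realize were later found by Christandl, Durhuus and Wolff \cite{CDW}.

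The thesis \cite{Maj} contains several independent results. I take its main theorem to be this structure theorem, Theorem~4.3 in the arXiv numbering, together with its extension to edges and its classical version, Theorem~4.10. It states that if the entropy vector $v$ of a state $\rho$ generates an isolated extremal ray or an edge of $\overline\Gamma_n$, then one of the following holds:
\begin{enumerate}
\item[(a)] $v$ comes from an extremal ray for fewer parties, through a product state;
\item[(b)] all entropies of nonempty subsystems of $\rho$ are equal;
\item[(c)] every marginal of $\rho$ is \emph{flat}, i.e.\ its nonzero eigenvalues are all equal.
\end{enumerate}

The proof in \cite{Maj} is the only earlier one I know. It differentiates the individual eigenvalues of the marginals, assuming at first that they are non-degenerate, and evaluates the result on a family of tangent vectors built from Schmidt bases. It then sets product states aside, shows that either all non-trivial spectra are flat or none is, and treats the second case by a computation with the coefficients of the state.

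\subsection{Goals and Results}

My goal is to prove the full theorem without eigenvalue perturbation theory, tangent bases or coefficient computations.

\paragraph{Quantum states.} Let $\psi$ be a purification of $\rho$, and let $K_I=-\ln\rho_I$ be the modular Hamiltonian of a subsystem $I$. The proof rests on the identity
\[
K_I\psi=S(\rho_I)\,\xi\qquad\text{for all } I,
\]
in which the vector $\xi$ does not depend on $I$.
\begin{itemize}
\item Theorem \ref{main} derives this identity on isolated extremal rays and edges, and concludes that all marginals are flat or the ray is a GHZ ray. Degenerate spectra and vanishing entropies are covered by the same argument.
\item Corollary \ref{original} recovers the alternatives (a)--(c).
\item Remark \ref{counter} shows that the coefficient computation in \cite[Proposition 4.2]{Maj} has a gap and that this proposition is false as stated. The theorem itself is correct.
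\end{itemize}

\paragraph{Classical distributions.} Here $\xi$ is simply a random variable.
\begin{itemize}
\item Theorem \ref{classical} gives the same dichotomy for distributions on finite alphabets, on isolated extremal rays and edges of the classical cone.
\end{itemize}

\paragraph{Earlier ideas.} The idea of differentiating the entropy vector at a corner of the cone is due to Majenz. The derivative formula in Lemma \ref{firstlaw} is the known first law of entanglement. Lin and McGreevy \cite[Eqs.~(8) and (9)]{LM} use it to turn stationarity of a combination of entropies into a vector equation for modular Hamiltonians. The entropy formula for orthogonal mixtures is standard and is also used in \cite{Pip}. A variable that every party can compute is common information in the sense of G\'acs and K\"orner \cite{GK}. He and Chen \cite[Lemma III.11]{HC} condition on such a variable and then apply extremality, for classical entropy vectors built from matroids. What I add is the observation that on an edge the normalized modular Hamiltonians themselves supply the common variable.

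\subsection{Overview}

Section \ref{background} recalls the definitions and puts the geometric hypotheses into the form in which they are used. Section \ref{proof} contains the proof, and Section \ref{summary} lists what remains open. No result of \cite{Maj} is used. From the literature on entropy cones, the proofs need only that these sets are convex cones.

\subsection{Conventions}
\begin{itemize}
\item Hilbert spaces are finite-dimensional and alphabets are finite.
\item Logarithms are natural, and $H(p)$ is the Shannon entropy of a distribution $p$.
\item $[n]=\{1,\dots,n\}$, and $I^c$ is the complement of $I$ in $[n+1]$.
\item An operator on some of the parties acts as the identity on the others.
\end{itemize}

\section{Background}\label{background}

\subsection{Convex Geometry}

Let $C$ be a closed convex cone in a finite-dimensional real vector space, and let $0\ne v\in C$. The ray $R=\R_{\ge0}v$ is \emph{extremal} if $x,y\in C$ and $x+y\in R$ imply $x,y\in R$. Two conditions on an extremal ray are considered in \cite[Section 4.1]{Maj}.

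The ray is \emph{isolated} if, near $v$, the cone is defined by finitely many linear inequalities. For the second condition, write $C$ near the boundary point $v$, within its linear span, as the epigraph of a convex function $f$ on an open subset of a hyperplane. The ray is an \emph{edge} if, at the point under $v$, the function $f$ has two-sided directional derivatives along only one line.

Both conditions enter only through the following property.

\begin{defn}[Sharp Ray]
An extremal ray $\R_{\ge0}v$ of $C$ is \emph{sharp} if every curve $\gamma:(-\delta,\delta)\to C$ with $\gamma(0)=v$ that is differentiable at $0$ satisfies $\dot\gamma(0)\in\R v$.
\end{defn}

\begin{lem}\label{sharp}
Isolated extremal rays and edges are sharp.
\end{lem}

\begin{proof}
Let the ray be isolated and put $w=\dot\gamma(0)$. If one of the local inequalities $\ell\ge0$ is tight at $v$, then $\ell\circ\gamma$ has a local minimum at $0$, so $\ell(w)=0$. Hence $v\pm\epsilon w\in C$ for small $\epsilon>0$, and extremality gives $w\in\R v$.

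For an edge, write $\gamma=(x,y)$ in the epigraph coordinates and $\dot\gamma(0)=(u,b)$. Let $D(u)$ be the one-sided derivative of $f$ at $x(0)$ in direction $u$. We have $y(t)\ge f(x(t))$ with equality at $0$, and $f$ is locally Lipschitz, so $b\ge D(u)$ and $-b\ge D(-u)$. Convexity gives $D(u)+D(-u)\ge0$. Thus $f$ has the two-sided derivative $b$ in direction $u$. In particular this holds for the velocity $v=(u_0,b_0)$ of the curve $(1+t)v$, which also shows $u_0\neq0$. The edge condition now forces $u=cu_0$ for some $c\in\R$, and then $b=cb_0$.
\end{proof}

\subsection{The Entropy Cones}

Every $n$-partite state $\rho$ has a purification $\psi\in\Hi_1\otimes\dots\otimes\Hi_{n+1}$. For $I\subset[n+1]$ put
\[
\rho_I=\tr_{I^c}\ketbra\psi\psi,\qquad S_I=-\tr\rho_I\ln\rho_I,\qquad s(\psi)=(S_I)_{I\subset[n+1]}.
\]
Since $S_I=S_{I^c}$, the vector $s(\psi)$ is the usual entropy vector of $\rho$ with every coordinate listed twice. Let $\Gamma_n$ be the set of these vectors, over all local dimensions. Likewise, let $\Sigma_n$ be the set of vectors $h(p)=(H(p_I))_{I\subset[n]}$, where $p$ is a joint distribution of $n$ random variables and the $p_I$ are its marginals. The closures $\overline\Gamma_n$ and $\overline\Sigma_n$ are convex cones, by \cite{Pip} and \cite{ZY} respectively.

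For $A\subset[n+1]$ with $|A|\ge2$, define the \emph{GHZ vector} $g^A$ by
\[
g^A_I=\begin{cases}1&\text{if both $I$ and $I^c$ meet $A$,}\\0&\text{otherwise.}\end{cases}
\]
The state $(\ket{0\dots0}+\ket{1\dots1})/\sqrt2$ on $A$, with all other parties pure, has flat marginals and entropy vector $(\ln2)\,g^A$. In particular $g^A\in\overline\Gamma_n$.

The \emph{modular Hamiltonian} $K_I$ is $-\ln\rho_I$ on the support of $\rho_I$ and zero on its kernel, so that $\ip{\psi}{K_I\psi}=S_I$. It multiplies a term $\sqrt\lambda\,e\otimes e'$ of the Schmidt decomposition of $\psi$ across $I$ and $I^c$ by $-\ln\lambda$. Hence
\begin{equation}\label{flat}
\rho_I\text{ is flat}\iff K_I\psi\in\C\psi .
\end{equation}

\section{Entropy Vectors on Sharp Rays}\label{proof}

\subsection{Quantum}

We need the derivative of the entropy at arbitrary states, including those at which the rank of a marginal changes.

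\begin{lem}[First Law]\label{firstlaw}
Along any continuously differentiable curve $\psi(t)$ of unit vectors, $S_I$ is differentiable and
\[
\dot S_I=2\Re\ip{\dot\psi}{K_I\psi}.
\]
\end{lem}

\begin{proof}
For $0<\epsilon<1$, the spectrum of $\rho_I+\epsilon$ lies in $(0,2)$, where $x\ln x$ is given by its power series at $1$. Cyclicity of the trace and $\tr\dot\rho_I=0$ therefore give
\[
-\frac{d}{dt}\tr\big[(\rho_I+\epsilon)\ln(\rho_I+\epsilon)\big]
=-\tr\big[\dot\rho_I\ln(\rho_I+\epsilon)\big]
=-2\Re\ip{\dot\psi}{\ln(\rho_I+\epsilon)\psi}.
\]
Summing over the nonzero eigenvalues $\lambda$ of $\rho_I$ and using $\ln(1+x)\le\sqrt x$, we get
\[
\big\|K_I\psi+\ln(\rho_I+\epsilon)\psi\big\|^2=\sum_\lambda\lambda\ln^2(1+\epsilon/\lambda)\le\epsilon\prod_{i\in I}\dim\Hi_i .
\]
As $\epsilon\to0$, the regularized entropies thus converge to $S_I$, and their derivatives converge locally uniformly in $t$ to the stated expression.
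\end{proof}

\begin{thm}\label{main}
Let $v=s(\psi)\neq0$ generate a sharp ray of $\overline\Gamma_n$, for example an isolated extremal ray or an edge. Put $A=\{i\in[n+1]:S_i>0\}$. Then all marginals of $\psi$ are flat, or $v$ is a positive multiple of $g^A$.
\end{thm}

\begin{proof}
Each party outside $A$ is a pure tensor factor of $\psi$. As $v\ne0$, this implies $|A|\ge2$.

\emph{Step 1: a common vector.} For any vector $\phi$, consider the curve $(\psi+t\phi)/\|\psi+t\phi\|$. By Lemma \ref{firstlaw}, the velocity of its entropy vector at $t=0$ is
\[
2\big(\Re\ip{\phi}{K_I\psi}\big)_I-2\Re\ip\phi\psi\,v .
\]
The ray is sharp, so $(\Re\ip{\phi}{K_I\psi})_I$ is a multiple of $v=(S_I)_I$. Hence $\Re\ip{\phi}{S_JK_I\psi-S_IK_J\psi}=0$ for all $I,J$ and all $\phi$, that is, $S_JK_I\psi=S_IK_J\psi$. Fixing $J$ with $S_J>0$ and setting $\xi=K_J\psi/S_J$, we obtain
\begin{equation}\label{key}
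K_I\psi=S_I\,\xi\qquad\text{for all }I\subset[n+1].
\end{equation}

\emph{Step 2: a common random variable.} The Hermitian operators $L_i=K_i/S_i$, $i\in A$, act on different parties and therefore commute. By \eqref{key} they agree on $\psi$, so $\psi$ has components only in those joint eigenspaces on which all $L_i$ take the same value. Thus
\[
\psi=\sum_x\sqrt{p_x}\,\psi_x,\qquad L_i\psi_x=x\,\psi_x\quad\text{for all }i\in A,
\]
with distinct real numbers $x$, probabilities $p_x>0$ and unit vectors $\psi_x$.

If the sum has one term, then $\xi=x\psi$, and all marginals are flat by \eqref{key} and \eqref{flat}. Otherwise $H(p)>0$, and I claim that
\begin{equation}\label{split}
v=H(p)\,g^A+\sum_xp_x\,s(\psi_x).
\end{equation}
Suppose first that there are $i\in A\cap I$ and $j\in A\cap I^c$. Different $\psi_x$ lie in orthogonal eigenspaces of $L_j$, so tracing out $I^c$ removes all cross terms, and $\rho_I=\sum_xp_x\tr_{I^c}\ketbra{\psi_x}{\psi_x}$. The summands are supported in orthogonal eigenspaces of $L_i$. Hence $S_I=H(p)+\sum_xp_xs(\psi_x)_I$, which is coordinate $I$ of \eqref{split}. If instead $I$ or $I^c$ misses $A$, then coordinate $I$ vanishes on both sides, because each $\psi_x$ has the same pure factors outside $A$ as $\psi$.

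Every term on the right of \eqref{split} belongs to $\overline\Gamma_n$. By extremality, the nonzero vector $H(p)g^A$ lies on the ray of $v$.
\end{proof}

This completes the proof. The next corollary translates the result into the form of Theorem~4.3 and Corollary~4.4 of \cite{Maj}.

\begin{cor}\label{original}
If the entropy vector of an $n$-partite state generates an isolated extremal ray or an edge of $\overline\Gamma_n$, then (a), (b) or (c) holds. In every case the ray is also generated by a state with flat marginals.
\end{cor}

\begin{proof}
Apply Lemma \ref{sharp} and Theorem \ref{main} to a purification $\psi$. Unless (c) holds, $v$ is a multiple of $g^A$, and the GHZ state on $A$ is a flat representative. If $A=[n+1]$, then $g^A_I=1$ for all nonempty $I\subset[n]$, which is (b). Otherwise $\psi=\psi_A\otimes\psi_{A^c}$ with $s(\psi_{A^c})=0$, so $v_I=s(\psi_A)_{I\cap A}$. Adding pure parties embeds the cone of pure states on $A$ linearly and injectively into $\overline\Gamma_n$. Hence $s(\psi_A)$ generates an extremal ray of the smaller cone, which is (a).
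\end{proof}

\begin{rem}
The GHZ alternative cannot be dropped. The cone $\overline\Gamma_3$ is polyhedral, and $g^{[4]}$ generates one of its extremal rays \cite{Pip}. This ray contains the entropy vector of $\sqrt q\,\ket{0000}+\sqrt{1-q}\,\ket{1111}$, whose one-party marginals are not flat for $0<q<1/2$.
\end{rem}

\begin{rem}\label{counter}
Step 2 uses extremality, and \eqref{key} alone would not suffice. Let $p\in(0,1)$ solve $p+p^2=1$, and define in $\C^6\otimes\C^6\otimes\C^2$
\[
\psi_1=\frac1{\sqrt2}\sum_{a=1}^2\ket{a,a,1},\qquad
\psi_2=\frac12\sum_{a=3}^6\ket{a,a,2},\qquad
\psi=\sqrt p\,\psi_1+p\,\psi_2 .
\]
The first two marginals have the eigenvalues $p/2$ (twice) and $(p/2)^2$ (four times). The third has the eigenvalues $p$ and $p^2$. With $\eta=\sqrt p\,\psi_1+2p\,\psi_2$, this gives
\[
K_1\psi=K_2\psi=\ln(2/p)\,\eta,\qquad K_3\psi=\ln(1/p)\,\eta .
\]
Since $K_{I^c}\psi=K_I\psi$, identity \eqref{key} holds, with $\xi$ a nonzero multiple of $\eta$. As $\eta\notin\C\psi$, Lemma \ref{firstlaw} shows that the differential of $s$ at $\psi$ has range exactly $\R s(\psi)$. Moreover, every nonempty proper subsystem has positive entropy and a non-flat spectrum.

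These are the three hypotheses of \cite[Proposition 4.2]{Maj}, which concludes that $\psi$ is a superposition of product states that are orthogonal at every party. All one-party spectra would then coincide, and here they do not. The argument given there compares basis vectors that belong to different eigenvalues of the first marginal, and then applies its conclusion to all pairs. It fails for the pair $\ket{1,1,1}$, $\ket{2,2,1}$.

The example is consistent with Theorem \ref{main}, because $s(\psi)=S_3\,g^{\{1,2,3\}}+(S_1-S_3)\,g^{\{1,2\}}$ is not extremal.
\end{rem}

\subsection{Classical}

For nonempty $A\subset[n]$, let $c^A_I$ be $1$ if $I$ meets $A$ and $0$ otherwise. A fair coin copied to the parties in $A$, with all other variables constant, has entropy vector $(\ln2)\,c^A$. A distribution is \emph{flat} if it is uniform on its support.

\begin{thm}\label{classical}
Let $X=(X_1,\dots,X_n)$ have distribution $p$, and let $v=h(p)\ne0$ generate a sharp ray of $\overline\Sigma_n$, for example an isolated extremal ray or an edge. Put $A=\{i:H(X_i)>0\}$. Then $p$ and all its marginals are flat, or $v$ is a positive multiple of $c^A$.
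\end{thm}

\begin{proof}
Let $x$ be in the support of $p$, and let $\delta_x$ be the point mass at $x$. For small $|t|$, $p+t(\delta_x-p)$ is a distribution with the same support as $p$. The velocity of its entropy vector at $t=0$ is $(-\ln p_I(x_I))_I-v$. The ray is sharp, so there is a number $\xi(x)$ with
\[
-\ln p_I(x_I)=H(X_I)\,\xi(x)\qquad\text{for all }I\subset[n].
\]
If $\xi$ is constant, then every $p_I$ is flat. Otherwise $W=\xi(X)$ has positive entropy. Taking $I=\{i\}$ shows that $W$ is a function of $X_i$ for each $i\in A$. Hence $H(X_I)=H(W)+H(X_I|W)$ if $I$ meets $A$, while $X_I$ is constant if it does not. In other words,
\[
v=H(W)\,c^A+\sum_w\Pr(W=w)\,h\big(p(\,\cdot\,|W=w)\big),
\]
and extremality puts $c^A$ on the ray of $v$.
\end{proof}

As in Corollary \ref{original}, the exceptional case gives (b) if $A=[n]$ and (a) otherwise, and the copied coin is a flat representative. This proves Theorem~4.10 and Corollary~4.11 of \cite{Maj}.

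\section{Summary and Open Questions}\label{summary}

On a sharp ray of the quantum or classical entropy cone, the dichotomy follows from two facts:
\begin{itemize}
\item The normalized modular Hamiltonians agree on the state, and so define a random variable known to every party of positive entropy.
\item If this variable is constant, all spectra are flat. If it is not, it contributes a GHZ or copied-coin summand, which by extremality generates the ray.
\end{itemize}

Two questions are not settled by this argument:
\begin{itemize}
\item Does the dichotomy hold on extremal rays that are not sharp? Neither the proof above nor the theorem in \cite{Maj} covers them.
\item Is there a version for entropy vectors that are only close to a sharp ray, as asked in \cite[Chapter 7]{Maj}? An approximate form of \eqref{key} would be a natural first step.
\end{itemize}

\begin{thebibliography}{9}

\bibitem{CDW} M.~Christandl, B.~Durhuus and L.~H.~Wolff. Tip of the quantum entropy cone. arXiv:2306.00199, 2023.

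\bibitem{GK} P.~G\'acs and J.~K\"orner. Common information is far less than mutual information. \emph{Problems of Control and Information Theory}, 2:149--162, 1973.

\bibitem{HC} K.~He and Q.~Chen. Entropy functions on two-dimensional matroidal faces of the polymatroidal region. arXiv:2612.38333, 2026.

\bibitem{LM} T.-C.~Lin and J.~McGreevy. Conformal field theory ground states as critical points of an entropy function. arXiv:2303.05444, 2023.

\bibitem{Maj} C.~Majenz. \emph{Constraints on Multipartite Quantum Entropies}. Master's thesis, Albert-Ludwigs-Universit\"at Freiburg, 2014. arXiv:1810.12845.

\bibitem{Pip} N.~Pippenger. The inequalities of quantum information theory. \emph{IEEE Transactions on Information Theory}, 49(4):773--789, 2003.

\bibitem{ZY} Z.~Zhang and R.~W.~Yeung. A non-Shannon-type conditional inequality of information quantities. \emph{IEEE Transactions on Information Theory}, 43(6):1982--1986, 1997.

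\end{thebibliography}

\end{document}
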